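# End-to-End Adversarial Stability of Sparse-Modeled Classifiers: Sharp Margins via a Single Convex Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano, Aberdam, Sulam and Elad proved that Layered Basis Pursuit classifies multi-layer sparse signals correctly under adversarial noise. They assume incoherent dictionaries, and the margin they require is multiplied in every layer by 7.5 times the square root of a sparsity level. We replace this layer-by-layer analysis with one matrix inequality that involves all the dictionaries and the classifier. Every solution, with constant $L$, gives a convex pursuit whose score is $L$-Lipschitz at all inputs. On the model, a margin above $L\epsilon$ suffices against noise of norm $\epsilon$. A margin above $2L\sqrt T\epsilon_0$ suffices against noise of norm $\epsilon_0$ per patch, if the signal occupies $T$ patches. Neither incoherence nor recoverability of the code is assumed.

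If the stripe sparsities and coherences satisfy $(2k_i-1)\mu_i<1$, one may take $L=\|w\|_2\prod_i(1-(2k_i-1)\mu_i)^{-1/2}$. No classifier does better in the worst case, up to one non-zero per stripe in the hidden layers and, for patch-bounded noise, a factor of two. On some models our radius is exponentially larger than what any recovery bound, or any tuning of Layered Basis Pursuit, can give.

## 1 Introduction

A small, carefully chosen perturbation can change the decision of an accurate neural network [18]. How much of this sensitivity is unavoidable depends on the data. The multi-layer convolutional sparse coding (ML-CSC) model [12, 13] is a convenient setting for the question, because its pursuit algorithms are themselves convolutional networks.

Romano et al. [14] studied a linear classifier acting on the deepest code of this model. Their main theorem gives a margin above which Layered Basis Pursuit (L-BP) cannot be fooled. Szeghy et al. [19] improved the constants and the sparsity range. Both analyses bound the error of each code by that of the previous one, so the required margin is exponential in the depth even for orthonormal dictionaries. Removing this accumulation is posed in [14] as a direction for future work.

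Joint pursuits over all layers appear in [1, 5, 17]. Their non-cumulative guarantees against adversarial noise need the product of the dictionaries [17], or a stacked dictionary [19], to be incoherent. For one layer, Sulam et al. [16] certify inputs outside the model, up to a radius limited by a quantity called the encoder gap.

In this paper we control the score of the classifier directly. A semidefinite program selects one quadratic form per layer, and each form defines a penalty that vanishes on sparse codes. The resulting pursuit is convex, and its guarantee improves on the L-BP theorem in three ways:

- It needs no coherence assumption, and it certifies inputs outside the model.
- Under the assumptions of [14], it needs an exponentially smaller margin, which is essentially optimal among all classifiers.
- It is not a product over layers, and it can stay strong when the code cannot be stably recovered at all.

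The construction draws on several earlier ideas. Lipschitz decoders exist abstractly by Kirszbraun's extension theorem, a tool used for stable approximation in [7]. The explicit extension formula of [3] involves a convex envelope, and a tractable relaxation plays that role here. Semidefinite and pairwise relaxations of sparsity, and their interpretation as penalties, come from [2, 8, 10]. Non-convex penalties that keep the objective convex are studied in [15]. Comparing two copies of a relaxed distribution is a device from the sum-of-squares literature [4]. Convex programs have also been used to bound Lipschitz constants of given networks [9] and to design certified sparse estimators [11].

Section 2 recalls the model and the known bounds. Section 3 builds the penalty for one layer, and Section 4 states the main theorem and the lower bounds. Section 5 works out three examples, and Section 6 concludes. The proofs are in the appendices.

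## 2 Background and problem setup

### 2.1 The multi-layer model

Vectors in layer $i$ have $N$ cyclically ordered positions and $m_i$ channels. The dictionary $D_i$ contains all shifts of $m_i$ unit-norm filters, each spanning $n_i$ positions, where $2n_i-1\le N$. Its coherence $\mu_i$ is the largest absolute inner product of two distinct columns. Fully connected layers correspond to $N=n_i=1$.

A *patch* of layer $i-1$ consists of $n_i$ consecutive positions, and a *stripe* of layer $i$ consists of $2n_i-1$ consecutive positions. Given integers $k_i\ge1$, let $\Sigma_i$ be the set of vectors with at most $k_i$ non-zeros in every stripe. Put
$$A_i=D_{i+1}\cdots D_K,\qquad A_K=I,\qquad c_i=1-(2k_i-1)\mu_i .$$

**Definition 1.** A code $\Gamma_K$ is *admissible* if $\Gamma_i=A_i\Gamma_K\in\Sigma_i$ for $1\le i\le K$. Then $X=A_0\Gamma_K$ is a *model signal*. Its label is the sign of $f(\Gamma_K)=w^\top\Gamma_K+\omega$, where $w\neq0$.

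We write $\mathcal O^*$ for the smallest margin $|f(\Gamma_K)|$ in the data. The classifier observes $Y=X+E$. The adversary is constrained either by $\|E\|_2\le\epsilon$ or by $\|E\|^{\rm P}_{2,\infty}\le\epsilon_0$, which means that every patch of $E$ has norm at most $\epsilon_0$. As in [14], the model parameters are known.

### 2.2 Known guarantees

L-BP sets $\hat\Gamma_0=Y$ and
$$\hat\Gamma_i=\arg\min_\Gamma\ \tfrac12\|\hat\Gamma_{i-1}-D_i\Gamma\|_2^2+\xi_i\|\Gamma\|_1 .$$
Let $p_i$ be the largest number of non-zeros in a patch of $\Gamma_i$, and let $\Pi=\|\Gamma_K\|_0\prod_{i=1}^{K-1}p_i$. The L-BP theorem of [14] requires at least
$$k_i\le\tfrac13\big(1+1/\mu_i\big),\qquad \mathcal O^*>7.5^{K+1}\,\|w\|_2\,\epsilon_0\sqrt\Pi . \tag{1}$$
The single-layer theorem of [19], iterated in the same way, requires
$$c_i>0,\qquad \mathcal O^*>\|w\|_2\,\epsilon_0\sqrt\Pi\ \prod_{i=1}^K\frac2{c_i}. \tag{2}$$

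Our bounds replace $\Pi$ by a quantity measured at the input. Cut the positions into consecutive *tiles* of length $n_1$, the last possibly shorter. Let $T$ be the number of tiles on which $X$ is non-zero.

An atom of $D_1$ meets at most three tiles. Also $\|\Gamma_{i-1}\|_0\le p_{i-1}\|\Gamma_i\|_0$, because $\|\Gamma_i\|_0$ patches cover the support of $\Gamma_{i-1}$. If all $n_i\le n_1$, a column of $A_0$ spans at most $Kn_1$ positions. Hence
$$T\le3\|\Gamma_1\|_0\le3\Pi,\qquad\text{and}\qquad T\le(K+2)\|\Gamma_K\|_0\ \text{ if all }n_i\le n_1. \tag{3}$$

## 3 First steps: a single layer

### 3.1 A penalty that vanishes on sparse codes

Fix a layer and drop its index. Write $j\sim l$ if $j\ne l$ and the positions of these two entries are at cyclic distance less than $n$. An entry and its neighbors form a stripe, and distinct atoms that are not neighbors are orthogonal.

**Definition 2.** A symmetric matrix $B$ is *$k$-dominant* if $B_{jl}=0$ unless $j=l$ or $j\sim l$, and there are numbers $a_{jl}\ge0$, for $j\sim l$, with
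$$B_{jl}^2\le a_{jl}a_{lj},\qquad B_{jj}\ge\sigma_k(a_j)+\sigma_{k-1}(a_j).$$
Here $\sigma_r(a_j)$ is the sum of the $r$ largest numbers among $(a_{jl})_{l\sim j}$, padded with zeros if necessary.

These matrices form a convex cone, described by linear and $2\times2$ semidefinite constraints. The cone contains $D^\top D-cI$, as the choice $a_{jl}=\mu$ shows. The second inequality is a weighted form of Tropp's cumulative coherence condition [20].

The next definition imitates the second moments of a random sparse vector with mean $x$. The moments of each pair of neighbors are split according to which of the two entries are active.

**Definition 3.** A *lifting* of $x$ consists of numbers $z_{jj}$ and $q_j\ge0$ for every $j$, and the following data for every unordered pair $j\sim l$:

- a number $z_{jl}=z_{lj}$;
- for each $\tau\subseteq\{j,l\}$, a matrix $H_{jl}^\tau\succeq0$ indexed by $\{*,j,l\}$, whose rows and columns outside $\{*\}\cup\tau$ vanish.

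Put $M_j=\begin{pmatrix}1&x_j\\x_j&z_{jj}\end{pmatrix}$ and $J=\begin{pmatrix}1&0\\0&0\end{pmatrix}$. Let $M_{j|l}$ be the $\{*,j\}$ submatrix of $H_{jl}^{\{l\}}+H_{jl}^{\{j,l\}}$. We require
$$\sum_\tau H^\tau_{jl}=\begin{pmatrix}1&x_j&x_l\\x_j&z_{jj}&z_{jl}\\x_l&z_{jl}&z_{ll}\end{pmatrix}, \tag{4}$$
$$M_j\succeq q_jJ,\qquad \sum_{l\sim j}M_{j|l}\preceq(k-1)M_j+q_jJ . \tag{5}$$
For a $k$-dominant $B$, define
$$\Psi_B(x)=\inf_{\text{liftings of }x}\ \sum_{j,l}B_{jl}z_{jl},\qquad R_B(x)=\Psi_B(x)-x^\top Bx .$$

**Theorem 4 (Properties of the Penalty).** *The function $\Psi_B$ is finite and convex, and $\Psi_B(tx)=t^2\Psi_B(x)$ for all real $t$. Moreover, $R_B\ge0$ everywhere and $R_B=0$ on $\Sigma$.*

Thus $R_B$ introduces no bias on sparse codes, and its non-convexity is at most that of $-x^\top Bx$. A lifting uses $O(Nnm^2)$ matrices of order at most three, so its size is linear in the signal length.

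### 3.2 Stable classification

**Theorem 5 (Stable Classification of the CSC Model).** *Let $c=1-(2k-1)\mu>0$, $B=D^\top D-cI$ and $\xi\ge0$. The problem*
$$\hat\Gamma(Y)=\arg\min_\Gamma\ \tfrac12\|Y-D\Gamma\|_2^2+\xi\|\Gamma\|_1+\tfrac14R_B(\Gamma)$$
*is strongly convex, and the map $\hat\Gamma$ is $c^{-1/2}$-Lipschitz on the whole input space. It returns the Basis Pursuit solution whenever that solution lies in $\Sigma$. For $\xi=0$, every model signal is classified correctly under noise $\|E\|_2\le\epsilon$, provided that $\mathcal O^*>\|w\|_2\,\epsilon/\sqrt c$.*

The corresponding coherence bound in [14] needs twice this margin, and it refers to a non-convex $\ell_{0,\infty}$ problem. Theorem 10 shows that our constant cannot be improved.

## 4 Robustness bounds for deep models

One could cascade Theorem 5, but the constants would then always multiply. We instead couple the layers and the classifier.

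**Definition 6.** A *certificate with constant $L>0$* is a list of $k_i$-dominant matrices $B_i$ such that
$$Q:=A_0^\top A_0-\sum_{i=1}^KA_i^\top B_iA_i\ \succeq\ L^{-2}ww^\top . \tag{6}$$

Maximizing $L^{-2}$ over certificates is a semidefinite program of polynomial size. It does not depend on the input.

**Definition 7 (Lifted Pursuit).** Given a certificate and a seminorm $\Omega$, let $\hat\Gamma(Y)$ minimize
$$\mathcal J_Y(\Gamma)=\tfrac12\|Y-A_0\Gamma\|_2^2+\Omega(\Gamma)+\tfrac14\sum_{i=1}^KR_{B_i}(A_i\Gamma). \tag{7}$$
Assign to $Y$ the sign of the score $F(Y)=f(\hat\Gamma(Y))$.

**Theorem 8 (Stable Classification of the Lifted Pursuit).** *For every certificate and every seminorm $\Omega$, problem (7) is convex and has a minimizer, and all minimizers give the same score. Furthermore:*

*a) For all inputs $Y,Y'$, in the model or not,*
$$|F(Y)-F(Y')|\le L\|Y-Y'\|_2 .$$

*b) If $\Omega=0$, then $F(X)=f(\Gamma_K)$ for every model signal. Hence $X+E$ is classified correctly whenever $\|E\|_2\le\epsilon$ and*
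$$\mathcal O^*>L\epsilon .$$

*c) Let $\Omega(\Gamma)=\epsilon_0\sum_b\|(A_0\Gamma)_b\|_2$, where $b$ runs over the tiles. For every model signal and every $E$ with $\|E\|^{\rm P}_{2,\infty}\le\epsilon_0$, we have $|F(X+E)-f(\Gamma_K)|\le2L\sqrt T\epsilon_0$. Hence $X+E$ is classified correctly whenever*
$$\mathcal O^*>2L\sqrt T\,\epsilon_0 .$$

Part a) certifies the radius $|F(Y)|/L$ at any input, with no encoder gap. For the seminorms in b) and c), problem (7) is a convex conic program of polynomial size in $\Gamma$ and the liftings. Solving it to objective accuracy $\eta$ changes the score by at most $2L\sqrt\eta$.

For several classes, impose (6) with the same $B_i$ for every difference $w_u-w_v$ of weight vectors. The theorem then applies to each difference of scores.

We next give certificates in closed form. Let $\|w\|_\Sigma$ be the largest Euclidean norm of $w$ restricted to the support of a vector in $\Sigma_K$.

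**Theorem 9 (Explicit Certificates).** *If all $c_i>0$, put $\Lambda=\prod_ic_i^{-1/2}$. Then there are certificates with*

*a) $L=\Lambda\|w\|_2$, for which $Q=\Lambda^{-2}I$;*

*b) $L=\sqrt{14}\,\Lambda\|w\|_\Sigma$.*

*For arbitrary dictionaries, if $w=A_0^\top v$, there is a certificate with*

*c) $L=\|v\|_2$.*

By Theorems 8c and 9a, the Lifted Pursuit is correct in the threat model of [14] as soon as
$$\boxed{\ k_i<\tfrac12\Big(1+\frac1{\mu_i}\Big),\qquad \mathcal O^*>\frac{2\,\|w\|_2\,\epsilon_0\sqrt T}{\prod_{i=1}^K\sqrt{1-(2k_i-1)\mu_i}}\ } \tag{8}$$

The sparsity condition in (1) gives $c_i\ge1/3$. By (3), the margin in (8) is then at most $2\cdot3^{(K+1)/2}\|w\|_2\epsilon_0\sqrt\Pi$, which is below (1) at every depth. It is also at most $\sqrt3\,2^{1-K}\prod_i\sqrt{c_i}$ times the margin in (2), an improvement for all $K\ge2$. For $K=1$, the result of [19] places the Basis Pursuit solution in $\Sigma_1$, so Theorem 5 inherits (2) as well.

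The difference is clearest for nearly orthogonal layers, which Parseval training encourages [6]. If $\sum_i(2k_i-1)\mu_i\le\frac12$, then $\Lambda\le\sqrt2$. If also $n_i\le n_1$ for all $i$, it suffices that
$$\mathcal O^*>\|w\|_2\,\epsilon_0\sqrt{8(K+2)\|\Gamma_K\|_0}.$$
This grows like $\sqrt K$, whereas (1) and (2) remain exponential.

How much room is left? Suppose two model signals $X^\pm$ have scores $\pm\mathcal O$, and let $E=(X^+-X^-)/2$. Then $X^+-E=X^-+E$, so every classifier errs on one of the two perturbed signals. We call such an $E$ *fatal at margin $\mathcal O$*.

**Theorem 10 (Limits for All Classifiers).**

*a) Let $\mu_i>0$ and $k_i$ satisfy $c_i>0$, with $k_i\ge2$ for $i<K$. Put $r_K=k_K$, $r_i=k_i-1$ for $i<K$, and*
$$\Lambda_-=\prod_{i=1}^K\big(1-(2r_i-1)\mu_i\big)^{-1/2}.$$
*For every integer $T\ge1$ and every $\epsilon_0>0$, there is a model with these parameters and one input channel that has a fatal perturbation at margin $\Lambda_-\|w\|_2\sqrt T\epsilon_0$. The two signals occupy $T$ tiles, $\|E\|^{\rm P}_{2,\infty}=\epsilon_0$, and $\|E\|_2=\sqrt T\epsilon_0$.*

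*b) Take any model in which every vector of $\Sigma_K$ is admissible, as always holds for $K=1$. For every $(w,\omega)$ and every $\mathcal O>0$, there is a fatal perturbation at margin $\mathcal O$ with*
$$\|E\|_2\le\frac{\mathcal O}{\|w\|_\Sigma}\prod_{i=1}^K\sqrt{1+(k_i-1)\mu_i}.$$

By part a), the radius $\mathcal O^*/(\Lambda\|w\|_2)$ is exactly optimal in the worst case for one layer. At any depth it is optimal up to replacing $k_i$ by $k_i-1$ in the hidden layers. Condition (8) loses only a further factor of two, which does not grow with depth.

Part b) concerns individual models. Let $K=1$ and assume the sparsity condition in (1), so that $c\ge\frac13$ and $(k-1)\mu\le\frac13$. The $\ell_2$ radius given by Theorem 9b is then within a factor $\sqrt{56}<8$ of the best possible one, for every dictionary and every $w$.

## 5 Analytical examples

The following small models show what the end-to-end formulation adds. All have $n_i=1$ and satisfy the sparsity condition in (1). Let
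$$G=\begin{pmatrix}1&-1/5\\-1/5&1\end{pmatrix},\qquad u=\tfrac1{\sqrt2}(1,1)^\top,\qquad v=\tfrac1{\sqrt2}(1,-1)^\top,$$
so that $Gu=\frac45u$ and $Gv=\frac65v$.

### 5.1 Classification without stable recovery

Take $N=1$, $D_i=G^{1/2}$, $k_i=2$ and $w=v$. Theorem 9c gives $L=(5/6)^{K/2}$.

The two codes $\Gamma\pm(5/4)^{K/2}\epsilon u$ can produce the same observation under noise of norm $\epsilon$. Every estimator of the code therefore has worst-case error at least $(5/4)^{K/2}\epsilon$. Any guarantee that passes through a uniform bound on $\|w\|_2\|\hat\Gamma_K-\Gamma_K\|_2$ thus loses a factor $(3/2)^{K/2}$ against Theorem 8, whichever pursuit it analyzes.

### 5.2 No tuning of L-BP attains the bound

Take $N=2$, and let $D_1,\dots,D_{K-1}$ apply $G^{1/2}$ at each position, with $k_i=2$. Let $D_K$ have the single filter $d=(3u+4v)/5$. The deepest code is a pair $(t_1,t_2)$, and we set $f=t_1-t_2$. Put $h=G^{(K-1)/2}d$ and $g=G^{-(K-1)/2}d$. Theorem 9c gives $L=\sqrt2/\|h\|_2$.

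Fix any multipliers $\xi_i\ge0$. For $t_1,t_2>0$, every hidden code has the sign pattern $s=(1,-1)^\top$ at both positions. If $t_1,t_2$ are large and $E$ is bounded, each hidden L-BP stage is therefore the affine map $y\mapsto G^{-1/2}y-\xi_iG^{-1}s$. The last stage is $y\mapsto d^\top y-\xi_K$.

The offsets at the two positions cancel in $f$, so the L-BP score is $t_1-t_2+g^\top(E_1-E_2)$. At margin $\mathcal O$, its robust radius is at most $\mathcal O/(\sqrt2\|g\|_2)$. This is smaller than $\mathcal O/L$ by the factor
$$\|g\|_2\|h\|_2\ge\tfrac{12}{25}(3/2)^{(K-1)/2}.$$

### 5.3 Inputs outside the model

Let $0<\eta<1$, and let $D$ be a $6\times6$ matrix with $D^\top D=(1+\mu)I-\mu\mathbf 1\mathbf 1^\top$, where $\mu=(1-\eta)/5$. Take $k=2$, $w=\mathbf 1/\sqrt6$ and $\omega=0$. Let $s$ be a sign vector orthogonal to $\mathbf 1$.

For any $\xi$, Basis Pursuit maps the inputs $D(s\pm w)+\xi D^{-\top}s$ to the codes $s\pm w$. The scores are $\pm1$, although the inputs are only $2\sqrt\eta$ apart. The only linear score that is exact on the model also has Lipschitz constant $\eta^{-1/2}$. The pursuit of Theorem 5 has constant at most $\sqrt{5/2}$ for every $\eta$.

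## 6 Conclusions

One matrix inequality yields a convex pursuit whose score is stable at every input. For incoherent dictionaries, its margin requirement essentially matches the limit for all classifiers. For particular models it can be exponentially better than any recovery bound.

The price is a pursuit that is heavier than L-BP, and we have not tested it numerically. Section 5.2 shows that some change of algorithm is necessary for Theorem 8. Two questions remain open: closing the gap between $\Lambda$ and $\Lambda_-$, and determining how close the best certificate comes to the optimal radius for a general deep model.

## Appendix A. Proof of Theorem 4: properties of the penalty

**Sparse vectors.** Let $x\in\Sigma$. Put $z_{jl}=x_jx_l$, and let $q_j$ be $1$ if $x_j=0$ and $0$ otherwise. Assign the whole matrix (4) to $\tau=\operatorname{supp}(x)\cap\{j,l\}$. Then $M_{j|l}$ equals $M_j$ if $x_l\neq0$, and vanishes otherwise.

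If $x_j\ne0$, at most $k-1$ neighbors of $j$ are active. If $x_j=0$, at most $k$ are active and $M_j=J$. In both cases (5) holds, so $\Psi_B(x)\le x^\top Bx$.

**Lower bound.** Take any lifting of any $x$, and put $C_{jl}=z_{jl}-x_jx_l$. We show that $\sum_{j,l}B_{jl}C_{jl}\ge0$.

For symmetric $2\times2$ matrices define the bilinear form
$$[U,V]=U_{11}V_{22}+U_{22}V_{11}-2U_{12}V_{12}.$$
Since $[uu^\top,vv^\top]=(u_1v_2-u_2v_1)^2$, this form is non-negative on pairs of positive semidefinite matrices. Also $[M_j,M_j]=2C_{jj}$ and $[M_j,J]=z_{jj}$. The inequality $\det(M_j-q_jJ)\ge0$ gives $q_jz_{jj}\le C_{jj}$.

Put $\theta_{jl}=[M_j,M_{j|l}]$. By (4), $0\preceq M_{j|l}\preceq M_j$. Together with (5), this yields
$$0\le\theta_{jl}\le2C_{jj},\qquad\sum_{l\sim j}\theta_{jl}\le(2k-1)C_{jj}.$$
Under these constraints, $\sum_la_{jl}\theta_{jl}$ is largest when the $k-1$ largest weights receive $2C_{jj}$ each and the next one receives $C_{jj}$. Therefore
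$$\sum_{l\sim j}a_{jl}\theta_{jl}\le\big(\sigma_k(a_j)+\sigma_{k-1}(a_j)\big)C_{jj}\le B_{jj}C_{jj}. \tag{9}$$

Now fix a pair $j\sim l$. Decompose each $H^\tau_{jl}$ as a sum of matrices $vv^\top$. This gives a finite family of labeled vectors $v$, each supported in $\{*\}\cup\tau(v)$. For an ordered pair $(v,v')$ from the family and $e\in\{j,l\}$, put
$$h_e=v_ev'_*-v_*v'_e,\qquad t_e=\mathbb 1[e\in\tau(v)]+\mathbb 1[e\in\tau(v')].$$
Expanding, summing over all ordered pairs and using (4), we get
$$\sum h_jh_l=2C_{jl},\qquad\sum t_lh_j^2=2\theta_{jl},\qquad\sum t_jh_l^2=2\theta_{lj}.$$
If $h_e\neq0$ then $t_e\ge1$. Hence $|h_jh_l|\le(\sqrt{t_l}\,|h_j|)(\sqrt{t_j}\,|h_l|)$, and Cauchy–Schwarz gives $|C_{jl}|\le\sqrt{\theta_{jl}\theta_{lj}}$. Consequently
$$|B_{jl}C_{jl}|\le\sqrt{a_{jl}\theta_{jl}\,a_{lj}\theta_{lj}}\le\tfrac12(a_{jl}\theta_{jl}+a_{lj}\theta_{lj}).$$
Summing over ordered pairs of neighbors and applying (9) gives
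$$\sum_j\sum_{l\sim j}|B_{jl}C_{jl}|\le\sum_jB_{jj}C_{jj}.$$
Thus $R_B\ge0$ everywhere. With the first step, $R_B=0$ on $\Sigma$.

**Convexity and scaling.** The constraints are jointly convex in $x$ and the lifting, and the objective is linear, so $\Psi_B$ is convex. It is bounded below by $x^\top Bx$. It is finite on all 1-sparse vectors, whose convex hull is the whole space, so it is finite everywhere.

For $t\ne0$, congruence by $\operatorname{diag}(1,t,t)$ maps the liftings of $x$ onto those of $tx$ and multiplies $z$ by $t^2$. Finally, $\Psi_B(0)=0$ because $0\in\Sigma$. ∎

## Appendix B. Proof of Theorems 5 and 8: stable classification

**Convexity.** Substituting the definitions of $R_{B_i}$ and $Q$ into (7) gives
$$\mathcal J_Y(\Gamma)=\tfrac14\sum_i\Psi_{B_i}(A_i\Gamma)+\tfrac14\Gamma^\top(A_0^\top A_0+Q)\Gamma+\Omega(\Gamma)-\langle Y,A_0\Gamma\rangle+\tfrac12\|Y\|_2^2. \tag{10}$$
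This is convex by Theorem 4 and (6).

**Existence.** Each $\Psi_{B_i}$ is convex, even and zero at the origin, so it is non-negative. The sum of the first two terms of (10) is thus a non-negative, even, convex function, homogeneous of degree two. It therefore equals $\frac14\nu(\Gamma)^2$ for a seminorm $\nu$, and $\nu(\Gamma)\ge\|A_0\Gamma\|_2$.

It follows that $\mathcal J_Y$ is invariant under translations by the kernel of the seminorm $\nu+\Omega$. Moreover, $\nu+\Omega$ is bounded on each sublevel set of $\mathcal J_Y$. The minimum is therefore attained.

**Part a).** Let $\hat\Gamma$ minimize $\mathcal J_Y$, and write $\Delta=\hat\Gamma-\Gamma$. By (10), the function $\mathcal J_Y(\Gamma)-\frac14\Delta^\top(A_0^\top A_0+Q)\Delta$ is convex in $\Gamma$, and it has the subgradient $0$ at $\hat\Gamma$. Hence
$$\mathcal J_Y(\Gamma)\ge\mathcal J_Y(\hat\Gamma)+\tfrac14\|A_0\Delta\|_2^2+\tfrac14\Delta^\top Q\Delta. \tag{11}$$
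Let $\hat\Gamma'$ minimize $\mathcal J_{Y'}$. Apply (11) with $\Gamma=\hat\Gamma'$, and add the same inequality with the roles exchanged. For $\Delta=\hat\Gamma-\hat\Gamma'$ we obtain
$$\Delta^\top Q\Delta\le2\langle Y-Y',A_0\Delta\rangle-\|A_0\Delta\|_2^2\le\|Y-Y'\|_2^2. \tag{12}$$
By (6), $|w^\top\Delta|\le L\|Y-Y'\|_2$. The case $Y=Y'$ shows that the score is well defined. Inequalities (11) and (6) also give the bound $2L\sqrt\eta$ for approximate minimizers.

**Part b).** The penalties are non-negative and vanish at admissible codes. This gives the following observation.

(∗) *An admissible minimizer of $\frac12\|Y-A_0\Gamma\|_2^2+\Omega(\Gamma)$ also minimizes $\mathcal J_Y$.*

For $\Omega=0$ and $Y=X$, it applies to $\Gamma_K$. So $F(X)=f(\Gamma_K)$, and part a) completes the claim.

**Part c).** Each tile lies in a patch, so $\|E_b\|_2\le\epsilon_0$. Define
$$E'_b=\begin{cases}\epsilon_0X_b/\|X_b\|_2,&X_b\ne0,\\E_b,&X_b=0.\end{cases}$$
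Then $E'$ is a subgradient of $Z\mapsto\epsilon_0\sum_b\|Z_b\|_2$ at $X$. Hence $Z=X$ minimizes
$$\tfrac12\|X+E'-Z\|_2^2+\epsilon_0\sum_b\|Z_b\|_2 .$$
By (∗), $F(X+E')=f(\Gamma_K)$. The vectors $E$ and $E'$ differ on at most $T$ tiles, by at most $2\epsilon_0$ in norm on each. Part a) now gives $|F(X+E)-f(\Gamma_K)|\le2L\sqrt T\epsilon_0$.

**Theorem 5.** Take $K=1$, $B_1=D^\top D-cI$ and $\Omega=\xi\|\cdot\|_1$, so that $Q=cI$. Strong convexity follows from (10), the Lipschitz bound from (12), and the agreement with Basis Pursuit from (∗). The margin condition is part b). ∎

## Appendix C. Proof of Theorem 9: explicit certificates

**Part a).** Let $\gamma_0=1$, $\gamma_i=c_1\cdots c_i$ and $B_i=\gamma_{i-1}(D_i^\top D_i-c_iI)$. Each $B_i$ is $k_i$-dominant. Since $D_iA_i=A_{i-1}$,
$$A_i^\top B_iA_i=\gamma_{i-1}A_{i-1}^\top A_{i-1}-\gamma_iA_i^\top A_i .$$
The sum in (6) telescopes and leaves $Q=\gamma_KI=\Lambda^{-2}I$.

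**Part b).** Write $k=k_K$, and cut the positions into tiles $g$ of length $n_K$, the last possibly shorter. Any two entries of layer $K$ in the same tile are neighbors. Let $w_g$ be the restriction of $w$ to $g$, and let $\alpha_g$ be twice the sum of the $k$ largest squared entries of $w_g$.

Let $B'$ be block diagonal, with block $I-w_gw_g^\top/\alpha_g$ if $\alpha_g>0$ and block $0$ otherwise. Within a tile with $\alpha_g>0$, take $a_{jl}=w_l^2/\alpha_g$, and set all other weights to zero. On such a tile,
$$(B'_{jl})^2=a_{jl}a_{lj},\qquad\sigma_k(a_j)\le\tfrac12,\qquad\sigma_{k-1}(a_j)\le\tfrac12-w_j^2/\alpha_g .$$
So $B'$ is $k$-dominant. Add $\Lambda^{-2}B'$ to the matrix $B_K$ of part a). By Cauchy–Schwarz, the new $Q$ satisfies
$$\Lambda^2Q=I-B'\succeq\sum_{g:\,\alpha_g>0}\frac{w_gw_g^\top}{\alpha_g}\succeq\frac{ww^\top}{\sum_g\alpha_g}.$$

A stripe meets at most four consecutive tiles, so each tile shares a stripe with at most six others. Color the tiles with seven colors so that no stripe meets two tiles of the same color. Within one color, keeping the $k$ entries of largest magnitude in each $w_g$ gives a vector in $\Sigma_K$. Hence $\sum_g\alpha_g\le14\|w\|_\Sigma^2$.

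**Part c).** Take $B_i=0$ and use $(w^\top\Gamma)^2\le\|v\|_2^2\|A_0\Gamma\|_2^2$. ∎

## Appendix D. Proof of Theorem 10: limits for all classifiers

**Part a).** We first construct the codes at one position. Use $m=2\max_ik_i+1$ channels, indexed from $0$. Let $G_i$ be the identity matrix, modified to have the entry $-\mu_i$ between distinct indices in $\{1,\dots,2r_i\}$. Put $c_i'=1-(2r_i-1)\mu_i\ge c_i$. The eigenvalues of $G_i$ are $1$, $c_i'$ and $1+\mu_i$, so $G_i\succ0$. Orthonormal eigenvectors for these three values are $e_0$,
$$u_i=\frac1{\sqrt{2r_i}}\sum_{j=1}^{2r_i}e_j,\qquad v_i=\frac1{\sqrt{2r_i}}\Big(\sum_{j=1}^{r_i}e_j-\sum_{j=r_i+1}^{2r_i}e_j\Big).$$

Set $\alpha_K=0$ and $\beta_K=\Lambda_-\epsilon_0$, and define recursively
$$\beta_{i-1}=\sqrt{c'_i}\,\beta_i,\qquad\alpha_{i-1}=\sqrt{\alpha_i^2+(1+\mu_i-c_i')\beta_i^2}.$$
Then $\beta_0=\epsilon_0$. The vectors
$$x_i^\pm=\alpha_ie_0+\beta_i(v_i\pm u_i)$$
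have at most $k_i$ non-zeros.

The vectors $G_i^{1/2}(\alpha_ie_0+\beta_iv_i)$ and $G_i^{1/2}\beta_iu_i$ are orthogonal, with squared norms $\alpha_{i-1}^2+\beta_{i-1}^2$ and $\beta_{i-1}^2$. For $i\ge2$ there is therefore an orthogonal matrix $U_i$ with $U_iG_i^{1/2}x_i^\pm=x_{i-1}^\pm$. Let $D_i$ apply $U_iG_i^{1/2}$ at each position. It has $n_i=1$ and coherence $\mu_i$.

For the first layer, choose an integer $\rho\ge1/\mu_1$, and stack $\rho$ copies of $G_1^{1/2}/\sqrt\rho$ into a matrix $V$. Then $V^\top V=G_1$, and every entry of $V$ is at most $\rho^{-1/2}$ in absolute value. Turn each column of $V$ into a single-channel filter by placing its $l$-th entry at offset $2^l$. Take $n_1=2^{\rho m}+1$ and $N=2n_1T$.

The non-zero differences $2^l-2^{l'}$ are distinct modulo $N$. Two atoms at different positions thus overlap in at most one sample, and their inner product is at most $1/\rho$ in absolute value. So $D_1$ has coherence $\mu_1$.

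Place $x_K^\pm$ at the $T$ positions divisible by $2n_1$. No stripe contains two of these positions, so both codes are admissible. The signals $X^\pm$ occupy $T$ tiles separated by empty tiles. On each occupied tile, their half-difference $E$ has norm $\|V\beta_1u_1\|_2=\epsilon_0$. This gives the stated norms of $E$.

Finally, let $w$ equal $u_K/\sqrt T$ at the same $T$ positions and vanish elsewhere, and let $\omega=0$. Then $\|w\|_2=1$, and the scores are $\pm\beta_K\sqrt T=\pm\Lambda_-\sqrt T\epsilon_0$.

**Part b).** Choose a unit vector $u\in\Sigma_K$ with $w^\top u=\|w\|_\Sigma$. The codes $(\pm\mathcal O-\omega)u/\|w\|_\Sigma$ are admissible and have scores $\pm\mathcal O$. The half-difference of their signals is $E=\mathcal OA_0u/\|w\|_\Sigma$.

By Gershgorin's theorem, $\|D_ix\|_2^2\le(1+(k_i-1)\mu_i)\|x\|_2^2$ for $x\in\Sigma_i$. Applying this to $x=A_iu$ for $i=1,\dots,K$ proves the bound. ∎
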